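# Towards Efficient Pre-training for In-Context Learning: Logarithmically Many Examples per Prompt Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian analyses of in-context learning (ICL) assume that pre-training has taught the model the distribution of tasks. We ask when an efficient algorithm can learn this distribution, given that prompts carry no task identifiers and are far too short to learn a task from. We give an answer for every family of binary classification tasks that can be learned one task at a time with statistical queries. If one task can be learned with $q$ queries of tolerance $\tau$, then the Bayes predictor for any mixture of $M$ tasks can be learned from prompts of $O(\log M)$ examples, in time $(Mq/\tau)^{O(\log M)}$ up to polynomial factors. No separation, rank or minimum-weight condition is needed. Among statistical query algorithms, the exponent is optimal up to a constant factor, and the prompt length needed for quasi-polynomial time is optimal up to a factor $\log\log M$. The learned model also follows the Bayes predictor under contradicting knowledge, imbalanced examples and label noise. Finally, with longer prompts, we recover in polynomial time any task that makes up a noticeable fraction of an otherwise arbitrary corpus, even when its examples are dependent.

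## 1 Introduction

Large language models can solve a task from a few demonstration examples without any update of their parameters (Brown et al., 2020). This ability, in-context learning (ICL), combines the examples with knowledge acquired in pre-training.

Experiments show that both sources matter. Min et al. (2022) find that corrupting the labels of the examples may do little harm, while Yoo et al. (2022) identify settings where correct labels are important. In controlled studies, transformers learn function classes in context (Garg et al., 2022). When pre-trained on a moderate number of tasks, they behave like the Bayes predictor for those tasks (Raventós et al., 2023).

Theory has followed two lines. The first tracks the training of a simplified transformer on a specific distribution, such as linear regression (Zhang, Frei and Bartlett, 2023; Huang et al., 2023) or Gaussian classification (Shen et al., 2025).

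The second treats ICL as Bayesian inference of a latent task (Xie et al., 2021; Jeon et al., 2024; Lin and Lee, 2024). Our starting point is the work of He et al. (2024). They compute the Bayes predictor in a Gaussian classification model and describe its response to contradicting knowledge, imbalanced examples, label noise and dependent examples. They leave general data distributions open.

Two gaps remain. First, the Bayesian line does not show that its predictor can be found efficiently. He et al. (2024) assume that the pre-training distribution has been learned exactly. Wies et al. (2023) assume that a successful pre-training algorithm exists. Zhang, Zhang, Yang and Wang (2023) analyze a global minimizer of the empirical loss.

Second, the known efficient algorithms for mixtures use the structure of a particular family. They cover spherical Gaussians and linear regressions (Diakonikolas and Kane, 2020, 2025; Liu and Li, 2022), and polynomial time has recently been reached for Gaussian location mixtures (Do and Dao, 2026). Algorithms that use several examples per task cover linear regression (Kong et al., 2020; Das et al., 2023) and small discrete domains (Rabani et al., 2014). To our knowledge, there is no comparable result for general classes, or even for halfspaces under an arbitrary input distribution.

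We therefore ask: **If each task can be learned efficiently on its own, can the Bayes in-context predictor for a mixture of tasks be learned efficiently from short prompts?**

We model the learning of one task by statistical queries (Kearns, 1998). The learner asks for approximate expectations of bounded functions, and each question may depend on earlier answers. This covers moment methods, gradient methods and most other known efficient learners.

The main difficulty is that a short prompt cannot answer even one such query, while pooling prompts averages over the tasks. Guessing the answers takes time exponential in the number of queries. We show how to compute a short list that contains the answers of every task of non-negligible weight. Its size does not depend on the number of queries (**Lemmas 1 and 2**), so it can be rebuilt after each round without growing.

This gives our main result (**Theorem 1**): every efficient statistical query learner yields a quasi-polynomial pre-training algorithm whose ICL accuracy is nearly Bayes optimal. Prompts of length $O(\log M)$ suffice, whatever the input dimension. We prove a matching lower bound (**Theorem 2**). We then treat the demonstration scenarios of He et al. (**Propositions 1–3**) and give concrete task families (**Propositions 4 and 5**).

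Finally, we allow dependent examples and an arbitrary remainder of the corpus. Prompts whose length is of order $\tau^{-2}$, up to logarithms, then give polynomial time (**Theorem 3**).

## 2 Pre-training Analysis with i.i.d. Examples

Section 2.1 states the assumptions. Section 2.2 gives the pre-training guarantee and the lower bound. Section 2.3 considers examples whose distribution differs from pre-training.

### 2.1 Setups

An example is $z=(x,y)\in\mathcal Z=\mathcal X\times\{-1,+1\}$. A *task* is a distribution on $\mathcal Z$ belonging to a family $\mathcal P$. We write $Pf$ for the expectation of $f$ under $P$. For a vector $v$, $\|v\|$ is its Euclidean norm and $|v|$ is its coordinatewise absolute value.

**Assumption 1 (Generate a prompt).** There are unknown tasks $P_1,\dots,P_M\in\mathcal P$ and unknown weights $w_i\ge0$ summing to one, where $M\ge2$ is known. Pre-training prompts are independent draws from
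$$\mathcal D=\sum_{i=1}^M w_iP_i^{\otimes n}.$$
The task of a prompt is not observed.

**Assumption 2 (One task is learnable).** All tasks and hypotheses are probability densities with respect to a common measure on $\mathcal Z$, which need not be known. For every $\alpha>0$ there are $q\ge1$, $\tau\le1$ and $T$ with the following properties.

- A randomized learner makes $q$ adaptive queries $\phi:\mathcal Z\to[-1,1]$ and outputs a hypothesis $\hat P$. On any answers, it runs in time $T$, and its queries and output density can be evaluated in time $T$.
- If $P\in\mathcal P$ and every answer is within $\tau$ of $P\phi$, then $\mathrm{KL}(P\|\hat P)\le\alpha$ with probability at least $2/3$.
- A known default hypothesis $P_0$, also evaluable in time $T$, satisfies $\mathrm{KL}(P\|P_0)\le L$ for all $P\in\mathcal P$, where $L\ge1$.

Assumption 2 covers generative models, such as that of He et al., through Lebesgue measure. It also covers tasks that share an unknown input distribution. In that case the density is $P(y\mid x)$, and uniformly random labels give a default with $L=1$.

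Given examples $S_k=(z_1,\dots,z_k)$ with $k<n$ and a test input $x$, the *Bayes predictor* chooses the label maximizing $\mathcal D(y\mid x,S_k)$.

A *statistical query pre-training algorithm* sees the data only through estimates of $\mathcal D\Psi$, for functions $\Psi:\mathcal Z^n\to[-1,1]$ of the whole prompt. Its *cost* is the maximum of its running time, number of queries, time to evaluate a query, and inverse tolerance. It can be run on samples with time and number of prompts polynomial in its cost (Appendix A).

Throughout, $r=\lceil2\cdot10^4\log(4M)\rceil$. We do not optimize constants.

### 2.2 ICL Decision and Prediction Accuracy

We first recover the answers to a fixed set of queries, and then use them to construct the predictor. Fix a threshold $w_0>0$ and call task $i$ *heavy* if $w_i\ge w_0$.

**Magnitudes of the answers.** The first step locates a vector of answers coarsely, and only up to the signs of its coordinates.

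**Lemma 1.** Suppose Assumption 1 holds with $n\ge2r$. Let $f:\mathcal Z\to[-H,H]^d$, where $d\le M$, $H\ge1$, and each coordinate is evaluable in time $O(T)$. A randomized procedure of cost $(MH)^{O(\log M)}\mathrm{poly}(n,T,1/w_0)$ returns $g\in\mathbb R^d$ with $\|g\|\le4$. For each heavy task with $\|P_if\|\le3$,
$$\Pr\left(\big\|g-|P_if|\big\|\le\frac18\right)\ge\frac1{8M}.$$

The proof is in Section B.1. The $r$-th tensor powers of the answer vectors span at most $M$ dimensions. The diagonal of the projector onto this span defines a distribution on words, and its next-letter probabilities reveal the squared answers. Conditioning a distribution built from squared coordinates is an idea from sum-of-squares rounding (Barak, Kelner and Steurer, 2014).

Lemma 1 allows the other tasks to have very large answer vectors. We can therefore recenter and magnify around one task repeatedly.

**A list of answers.**

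**Lemma 2.** Suppose Assumption 1 holds with $n\ge2r$. Let $\phi_1,\dots,\phi_N:\mathcal Z\to[-1,1]$ be evaluable in time $T$, and let $\xi,\delta\in(0,1/2)$. A procedure of cost $\mathrm{poly}(B,N,n,T,1/w_0)$ returns
$$B=(M/\xi)^{O(\log M)}\log(1/\delta)$$
vectors in $\mathbb R^N$. With probability at least $1-\delta$, for every heavy task one of these vectors is within $\xi$ of $(P_i\phi_1,\dots,P_i\phi_N)$ in every coordinate.

The proof is in Section B.2. A list is unavoidable, since identifying the tasks can require $2M-1$ examples per prompt (Rabani et al., 2014). The closest earlier result is the small-cover theorem of Diakonikolas and Kane (2020), which introduced lists of candidates derived from the span of moment tensors. At degree $\log M$, its exponent is of order $\log^2M$. Lemma 2 has exponent of order $\log M$.

**ICL accuracy.** We run the single-task learner along every vector in the list and collect its hypotheses $\hat P_1,\dots,\hat P_K$. We then fit a mixture $\hat{\mathcal D}=\sum_j\lambda_j\hat P_j^{\otimes n}$. The ICL decision maximizes
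$$\hat{\mathcal D}(y\mid x,S_k)\propto\sum_{j=1}^K\lambda_j\,\hat P_j(x,y)\prod_{t=1}^k\hat P_j(z_t).\tag{1}$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $n\ge2r$. Let $\varepsilon\in(0,1)$, and take $q,\tau,T$ at accuracy $\alpha=\varepsilon/(4n)$. There is a statistical query pre-training algorithm whose cost, and whose time and number of prompts when run on samples, are at most
$$(Mq/\tau)^{O(\log M)}\,\mathrm{poly}(T,n,L,1/\varepsilon).$$
It returns a mixture with $K=(Mq/\tau)^{O(\log M)}$ components such that, with probability at least $0.9$,
$$\mathrm{KL}(\mathcal D\|\hat{\mathcal D})\le\varepsilon.$$
On this event, for every $k<n$, the cross-entropy of (1) is within $\varepsilon$ of that of the Bayes predictor, and its accuracy is within $\sqrt{2\varepsilon}$.

The proof is in Section B.3. The tasks may be arbitrarily close to each other and may have arbitrarily small weights. The difficulty of a single task affects the number of prompts and the running time. It does not affect the required length of a prompt.

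**Optimality.** Neither the exponent nor the prompt length can be reduced substantially.

**Theorem 2.** Let $M\ge64$, and let $A\ge4M$ be a power of two. Consider either of the following cases.

- (a) $D=\lfloor\frac12\log_2M\rfloor$ and $1+5\log M\le n\le\frac12D\log_2A$.
- (b) $D=\lfloor M^{1/n}\rfloor-1\ge16$.

There is a family satisfying Assumption 2 at every accuracy, with $q=D$, $\tau=1/(3DA^2)$, $T=\mathrm{poly}(D,\log A)$ and $L=1$, that has the following property. Take any statistical query pre-training algorithm making at most $A^{D/8}/4$ queries of tolerance $3A^{-D/8}$. There are a mixture of at most $M$ tasks and valid answers for which, with probability at least $1/2$, its accuracy with $n-1$ examples is at most
$$\frac12+\frac1{2A}+\frac32A^{-D/8}.\tag{2}$$
The Bayes accuracy is at least $1-2/M$ in case (a). It exceeds (2) by at least $1/(8M)$ in case (b).

The proof is in Section B.4. It combines the hardness of parities (Kearns, 1998; Blum et al., 1994) with moment matching, as used by Diakonikolas, Kane and Stewart (2017).

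In case (a), $Mq/\tau\le A^4$, so doing much better than chance costs $(Mq/\tau)^{\Omega(\log M)}$. For $A$ above an absolute constant, this case includes $n=2r$, and the bound matches Theorem 1. Case (b), with $A\le8M$, shows that a quasi-polynomial guarantee requires $n=\Omega(\log M/\log\log M)$.

**Remark 1.** Theorem 2 applies to gradient descent on any architecture when the gradients are bounded and their expectations are known only to the stated tolerance. It is a worst-case statement over task families, and particular families can be easier.

### 2.3 Different Demonstration Scenarios

He et al. (2024) study the exact Bayes predictor on unusual prompts. We show that the learned predictor behaves in the same way. We work on the success event of the algorithm in Theorem 1 and fix a task with $w_i>0$. For $k<n$, define
$$\Delta_k=\big|\hat{\mathcal D}(+1\mid x,S_k)-\mathcal D(+1\mid x,S_k)\big|.$$
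The proofs are in Section B.5.

**Contradicting knowledge.** The examples may come from a rare task that disagrees with most of the pre-training data.

**Proposition 1 (Contradicting knowledge).** If the examples and the test input come from $P_i$, then $\mathbb E\Delta_k\le\sqrt{\varepsilon/(2w_i)}$.

Suppose also that $w_i\ge\varepsilon/(4MnL)$. For every $k\ge1$, including $k>n$, the excess cross-entropy of (1) over $P_i(y\mid x)$, averaged over the first $k$ positions, is at most
$$\frac{\varepsilon}{4n}+\frac{\log(8K/\varepsilon)}k.$$

Thus enough examples override the more common tasks, even beyond the prompt lengths seen in pre-training.

**Imbalanced examples.**

**Proposition 2 (Imbalanced examples).** Suppose both labels have probability at least $\pi_0$ under $P_i$. Draw the examples and the test input independently from its two classes, with arbitrary class proportions. Then $\mathbb E\Delta_k\le\sqrt{\varepsilon\pi_0^{-(k+1)}/(2w_i)}$.

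**Label noise.**

**Proposition 3 (Label noise).** Let the test input come from $P_i$. Then $\mathbb E\Delta_k\le\sqrt{\varepsilon\gamma^k/(2w_i)}$ in each of the following cases.

- The task satisfies $P_i(y\mid x)\ge1/\gamma$ everywhere, and the labels of its examples are replaced by an arbitrary rule.
- The classes are $N(\theta_\pm,\sigma^2I)$, and each example's input is independently drawn from the opposite class with some class-dependent probability, as in He et al. Here $\gamma=\exp(\|\theta_+-\theta_-\|^2/\sigma^2)$.

For $k=O(\log M)$ and constant $\pi_0$ and $\gamma$, the factors $\pi_0^{-(k+1)}$ and $\gamma^k$ are polynomial in $M$. An inverse-polynomial choice of $\varepsilon$ absorbs them.

## 3 Applications

We verify Assumption 2 for two families. The proofs are in Section B.6.

### 3.1 Gaussian Classes

The first family extends the pre-training tasks of He et al. by giving each class of each task its own unknown covariance.

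**Proposition 4.** Consider tasks with $x\mid y\sim N(\theta_y,\Sigma_y)$ in $\mathbb R^m$. Suppose $\|\theta_y\|\le R$, $I/R\preceq\Sigma_y\preceq RI$, and both labels have probability at least $1/R$. Then Assumption 2 holds with $q,1/\tau,T,L$ at most $\mathrm{poly}(m,R,1/\alpha)$.

### 3.2 Classifiers under an Arbitrary Input Distribution

**Proposition 5.** Fix an input distribution. Suppose a class $\mathcal G$ can be learned from noiseless labels to error $\beta$ by statistical queries, with time and inverse tolerance $\mathrm{poly}(m,1/\beta)$. Consider tasks whose label is $g(x)$, for some $g\in\mathcal G$, flipped with an unknown task-dependent probability $\eta\le\bar\eta<1/2$. Then Assumption 2 holds with $L=1$ and with $q,1/\tau,T$ at most $\mathrm{poly}(m,1/\alpha,1/(1-2\bar\eta))$.

Proposition 5 applies to decision lists (Kearns, 1998) and halfspaces (Blum et al., 1998) on $\{-1,+1\}^m$, under every input distribution. For fixed $\bar\eta$, Theorem 1 therefore learns the Bayes predictor for any mixture of $M$ noisy halfspaces in time $(Mm/\varepsilon)^{O(\log M)}$, from prompts of length $O(\log M)$.

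## 4 Pre-training with Dependent Examples

He et al. (2024) observe that pre-training on exactly balanced prompts causes *mean reversion*: the model predicts the label that restores the balance. Theorem 1 can use such prompts without inheriting this behavior. From $n/2$ independent examples of each class, we obtain $n/2$ i.i.d. examples by repeatedly tossing a fair coin and taking an unused example of that class.

With longer prompts we can allow more general dependence, drop the finite-mixture assumption, and obtain polynomial time. Write $\bar\phi$ for the average of $\phi$ over a prompt.

**Assumption 3 (Dependent examples).** The law $\mathcal D$ of a prompt is arbitrary, except that $\mathcal D\ge w\mathcal R$ for a known $w\le1/16$ and an unknown law $\mathcal R$. For some $P\in\mathcal P$, every $\phi:\mathcal Z\to[-1,1]$ and every $s>0$,
$$\mathcal R\big(|\bar\phi-P\phi|>s\big)\le2e^{-ns^2/2}.$$

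By Hoeffding's inequality, $\mathcal R$ may consist of i.i.d. examples. It may also have fixed label counts in the proportions of $P$, with inputs independent given the labels. The rest of the corpus may contain infinitely many tasks or poisoned prompts.

**Theorem 3 (Dependent examples).** Suppose Assumptions 2 and 3 hold, with $q,\tau,T$ taken at accuracy $\alpha$. Let $J=\lceil\log_2\log_2(8/w)\rceil$ and
$$n\ge2(2J+1)^2\,\tau^{-2}\log(80/w).$$
In time $\mathrm{poly}(q,T,n,1/w,\log(1/\delta))$, one can find at most $\lceil6w^{-2}\log(1/\delta)\rceil$ hypotheses such that, with probability at least $1-\delta$, one of them satisfies $\mathrm{KL}(P\|\hat P)\le\alpha$.

The proof is in Section B.7. It applies the multifilter of Diakonikolas, Kane and Stewart (2018) to the queries of an arbitrary learner. Das et al. (2023) used this filter for batches in linear regression. The required prompt length does not depend on $q$.

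With uniform weights on this list, predictor (1) has average excess cross-entropy at most $\alpha+\log(\text{list size})/k$ over $k$ i.i.d. examples from $P$. The argument is the one given for Proposition 1.

## 5 Conclusion

For finite mixtures of tasks, the Bayes predictor assumed in analyses of ICL can be learned in quasi-polynomial time whenever a single task is efficiently learnable by statistical queries. Logarithmically many examples per prompt suffice, and the exponent is optimal in the statistical query model.

Two limitations remain. Our algorithm is designed for the problem, and we do not show that standard transformer training attains its guarantee. Theorem 1 also requires finitely many tasks, so it does not cover the continuous Gaussian prior of He et al. Determining which continuous priors can be learned from short prompts is a natural next question.

# Appendix

Section A explains how expectations are estimated and records a perturbation bound. Section B contains the proofs.

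## A Technical Discussion of the Estimates

We count arithmetic operations on real numbers and treat symmetric eigendecomposition as a polynomial-time operation. Answers to statistical queries may be arbitrary within their tolerance, but may not depend on future random choices of the algorithm.

To run a procedure of cost $C$ on samples, answer each query by an average over $O(C^2\log C)$ fresh prompts. By Hoeffding's inequality and a union bound, all answers are valid with probability at least $0.97$.

**Lemma 3.** Let $\Sigma=\sum_{i=1}^Mw_iv_iv_i^\top$, and let $\hat\Sigma$ be symmetric with $\|\hat\Sigma-\Sigma\|_{\rm op}\le e$. Let $U$ be spanned by eigenvectors for the $M$ largest eigenvalues of $\hat\Sigma$. If the dimension is at most $M$, let $U$ be the whole space. Then $w_i\,\mathrm{dist}(v_i,U)^2\le2e$ for every $i$.

*Proof.* Since $\Sigma$ has rank at most $M$, Weyl's inequality bounds the remaining eigenvalues of $\hat\Sigma$ by $e$. For every unit vector $u\perp U$,
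$$w_i\langle v_i,u\rangle^2\le u^\top\Sigma u\le u^\top\hat\Sigma u+e\le2e.\qquad\square$$

## B Proofs

### B.1 Proof of Lemma 1

**Procedure.** Put $\psi=(1,f)$, with coordinates indexed by $\{0,\dots,d\}$. Let $v_i=P_i\psi$ and $V=(d+1)^r$. Conditional independence of the examples gives the $V\times V$ matrix identity
$$\mathbb E_{\mathcal D}\left[\Big(\bigotimes_{t=1}^r\psi(z_t)\Big)\Big(\bigotimes_{t=r+1}^{2r}\psi(z_t)\Big)^\top\right]=\sum_iw_i\,v_i^{\otimes r}(v_i^{\otimes r})^\top.$$
Estimate each entry within $w_0/(2V^2)$ and symmetrize. The error in operator norm is at most $w_0/(2V)$. The queried functions are bounded by $H^{2r}$, which gives the stated cost.

Let $\Pi$ be the orthogonal projector onto the space $U$ of Lemma 3. Define a probability distribution on words $a\in\{0,\dots,d\}^r$ by
$$\nu(a)=\frac{\Pi_{aa}+1/V}{\operatorname{tr}\Pi+1}.$$
Draw $a\sim\nu$ and an independent uniform $t\in\{1,\dots,r\}$. Let $b\in\mathbb R^{d+1}$ be the coordinatewise square root of the next-letter distribution $\nu(\cdot\mid a_1,\dots,a_{t-1})$. All its entries are positive. Return $g=(b_1,\dots,b_d)/b_0$ if this vector has norm at most $4$, and return $0$ otherwise.

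**Domination.** Fix a heavy task with $\|P_if\|\le3$. Put $s=\|v_i\|\in[1,\sqrt{10}]$ and $u=v_i/s$. Since $s\ge1$, Lemma 3 gives $\mathrm{dist}(u^{\otimes r},U)^2\le1/V$. With $e_a$ the coordinate vector of the word $a$,
$$|u^{\otimes r}(a)|\le|\langle u^{\otimes r},\Pi e_a\rangle|+V^{-1/2}\le\sqrt{\Pi_{aa}}+V^{-1/2}.$$
Let $p=(u_0^2,\dots,u_d^2)$, which is a probability vector. Squaring gives
$$p^{\otimes r}\le2(M+1)\nu\le4M\nu.\tag{3}$$

**Prediction.** By (3) and the chain rule,
$$\sum_{t=1}^r\mathbb E_{a\sim p^{\otimes r}}\mathrm{KL}\big(p\,\|\,\nu(\cdot\mid a_1,\dots,a_{t-1})\big)=\mathrm{KL}(p^{\otimes r}\|\nu)\le\log(4M).$$
For probability vectors, $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$. If $a$ were drawn from $p^{\otimes r}$, Markov's inequality would therefore give
$$\big\|b-|u|\big\|^2\le2\log(4M)/r\le10^{-4}$$
with probability at least $1/2$. By (3), this event has probability at least $1/(8M)$ when $a\sim\nu$.

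On this event, write $h=|P_if|$ and $e=b-|u|$. Since $|u|=(1,h)/s$,
$$(b_1,\dots,b_d)-b_0h=(e_1,\dots,e_d)-e_0h.$$
By Cauchy–Schwarz, the right side has norm at most $s\|e\|\le s/100$. Also $b_0\ge1/s-1/100$. Hence
$$\big\|(b_1,\dots,b_d)/b_0-h\big\|\le\frac{s^2}{100-s}<\frac18.$$
The ratio thus has norm less than $4$, and it is the returned vector. $\square$

### B.2 Proof of Lemma 2

**Reduction to $M$ queries.** Let $\phi=(\phi_1,\dots,\phi_N)$ and $a_i=P_i\phi$. Estimate
$$\mathbb E_{\mathcal D}[\phi(z_1)\phi(z_2)^\top]=\sum_iw_ia_ia_i^\top$$
within $w_0\xi^2/(72M^2)$ in operator norm. Lemma 3 gives a space $U$ of dimension $d\le M$ such that $\mathrm{dist}(a_i,U)\le\xi/(6M)$ for every heavy task.

We use the barycentric spanner theorem of Awerbuch and Kleinberg (2008). Given finitely many vectors spanning $\mathbb R^d$, it finds in polynomial time $d$ of them such that each given vector is their linear combination with coefficients in $[-2,2]$.

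Apply it to the rows of a basis matrix of $U$. This gives a set $I$ of $d$ coordinates and an $N\times d$ matrix $G$, with entries in $[-2,2]$, such that $v=Gv_I$ for every $v\in U$. For a heavy task,
$$\|a_i-Ga_{i,I}\|_\infty\le(1+2M)\frac{\xi}{6M}\le\frac\xi2.$$
It therefore suffices to find $c$ with $\|c-a_{i,I}\|\le\xi/(4M)$ and return $Gc$.

**Halving the radius.** Given a center $c$ and a radius $\rho$, put $f=(\phi_I-c)/\rho$. Apply Lemma 1 to $f$ to obtain $g$, and then to $f+g$ to obtain $g'$. Replace $(c,\rho)$ by
$$\big(c+\rho(g'-g),\ \rho/2\big).$$

Suppose task $i$ is heavy and $v=P_if=(a_{i,I}-c)/\rho$ has norm at most one. With probability at least $1/(8M)$, we have $\|g-|v|\|\le1/8$. In that case $\|v+g\|\le3$. With conditional probability at least $1/(8M)$, we then also have $\|g'-|v+g|\|\le1/8$.

The vector $v+|v|$ is nonnegative, so the negative part of $v+g$ has norm at most $1/8$. Consequently,
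$$\|g'-g-v\|\le\big\|g'-|v+g|\big\|+\big\||v+g|-(v+g)\big\|\le\frac18+\frac14<\frac12.$$
Thus the new ball contains $a_{i,I}$ with probability at least $(8M)^{-2}$.

**Iteration.** Start from $c=0$ and $\rho=M$, and perform $\ell=\lceil\log_2(4M^2/\xi)\rceil$ halvings. The initial ball contains every $a_{i,I}$. On every run, $\|c\|\le16M$ and $\rho\ge\xi/(8M)$, so all calls to Lemma 1 have $H=O(M^2/\xi)$.

One run succeeds for a given heavy task with probability at least $(8M)^{-2\ell}$. Perform
$$B=\left\lceil(8M)^{2\ell}\log(M/\delta)\right\rceil=(M/\xi)^{O(\log M)}\log(1/\delta)$$
runs with fresh randomness. A union bound over the heavy tasks completes the proof. $\square$

### B.3 Proof of Theorem 1

Set $w_0=\varepsilon/(4MnL)$ and $\xi=\tau/(12q)$.

**One run of the learner for each task.** We use randomized rounding, as in Impagliazzo et al. (2022). Draw the learner's coins and independent offsets $o_1,\dots,o_q$, uniform on $[0,\tau]$. The $t$-th answer will always be rounded down to the grid $o_t+\tau\mathbb Z$.

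The *reference run* of task $i$ answers each query $\phi$ by the rounded value of $P_i\phi$. These answers are valid, so its output has divergence at most $\alpha$ with probability at least $2/3$.

The $t$-th query of this run is independent of $o_t$. Its expectation is therefore within $\xi$ of the grid with probability $2\xi/\tau=1/(6q)$. Call the task *good* if the output is accurate and none of these $q$ events occurs. Each task is good with probability at least $1/2$. For a good task, any answers within $\xi$ of the true expectations reproduce the reference run after rounding.

**Following all reference runs.** With the coins fixed, a query is specified by the rounded answers that precede it. Let $\Phi_1$ contain the first query. For $t=1,\dots,q$, do the following.

1. Apply Lemma 2 to $\Phi_t$ with accuracy $\xi$.
2. For each returned vector, run the learner through $t$ answers, using the rounded entries of that vector. Discard the run if it needs an answer to a query outside $\Phi_t$.
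3. If $t<q$, form $\Phi_{t+1}$ by adding the next query of each remaining run to $\Phi_t$. If $t=q$, record their output hypotheses.

Each round adds at most $B$ queries. Since $B$ does not depend on $|\Phi_t|$, we always have $|\Phi_t|\le1+qB$.

Suppose all calls to Lemma 2 succeed, and fix a heavy good task. If $\Phi_t$ contains its first $t$ reference queries, some returned vector reproduces its first $t$ rounded answers. Its next reference query is then added to $\Phi_{t+1}$. By induction, its accurate hypothesis is recorded.

Repeat the construction $R=\lceil\log_2(100M)\rceil$ times, using $\delta=1/(100qR)$ in each call to Lemma 2. With probability at least $0.98$, all calls succeed and every heavy task is good at least once. Together with $P_0$, we obtain $K\le RB+1=(Mq/\tau)^{O(\log M)}$ hypotheses.

**Fitting the weights.** On the part of the simplex where every $\lambda_j\ge\varepsilon/(8K)$, consider
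$$F(\lambda)=\mathrm{KL}\Big(\mathcal D\,\Big\|\,\sum_j\lambda_j\hat P_j^{\otimes n}\Big).$$
This function is convex, and it is finite because $P_0$ is on the list. Its $j$-th partial derivative is the expectation under $\mathcal D$ of
$$-\frac{\hat P_j^{\otimes n}}{\sum_l\lambda_l\hat P_l^{\otimes n}}\in[-8K/\varepsilon,0].$$
Run projected gradient descent for $O(K^3/\varepsilon^4)$ steps, estimating each gradient within $\varepsilon/16$ in norm. The domain has diameter at most $\sqrt2$, and the gradients have norm at most $8K^{3/2}/\varepsilon$. The averaged iterate is therefore within $\varepsilon/4$ of the minimum.

To bound the minimum, assign each heavy task to an accurate hypothesis and every other task to $P_0$. Give each assignment weight $(1-\varepsilon/8)w_i$, and add $\varepsilon/(8K)$ to every hypothesis. Joint convexity of the divergence gives
$$\min F\le-\log(1-\varepsilon/8)+n\alpha+Mw_0nL\le3\varepsilon/4.$$
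Thus $\mathrm{KL}(\mathcal D\|\hat{\mathcal D})\le\varepsilon$. Including the estimates of Appendix A, the total failure probability is at most $0.05$.

**Prediction.** By the chain rule, for each $k<n$,
$$\mathbb E_{\mathcal D}\,\mathrm{KL}\big(\mathcal D(\cdot\mid x,S_k)\,\|\,\hat{\mathcal D}(\cdot\mid x,S_k)\big)\le\varepsilon.$$
The left side is the excess cross-entropy. Pinsker's inequality gives
$$\mathbb E_{\mathcal D}\Delta_k^2\le\varepsilon/2.\tag{4}$$
Where the two decisions differ, the conditional loss in accuracy is at most $2\Delta_k$. Its expectation is at most $\sqrt{2\varepsilon}$. $\square$

### B.4 Proof of Theorem 2

**The tasks.** A task has a key $s\in\{0,\dots,A-1\}^D$. Let $\chi_s$ be the parity on the cube $\{-1,+1\}^{D\log_2A}$ indexed by the binary encoding of $s$. The task $P_s$ generates two kinds of examples.

- With probability $1/A$, it generates a *hint*. The input $x$ is uniform on $\{1,\dots,D\}$, and $y=+1$ with probability $s_x/A$.
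- Otherwise, $x$ is uniform on the cube and $y=\chi_s(x)$.

The query $\mathbf 1\{x=j,y=+1\}$ has expectation $s_j/(DA^2)$. Hence $D$ queries of tolerance $1/(3DA^2)$ recover the task exactly. All tasks share their input distribution, so we may take $L=1$.

**The random prior.** Put $d=D$ in case (a) and $d=n$ in case (b). The number of monomials of degree at most $d$ in $D$ variables is $\binom{D+d}d$. It is at most $4^D\le M$ in case (a), and at most $(D+1)^n\le M$ in case (b).

Consider the polytope of distributions on keys that agree with the uniform distribution on all these moments. It is defined by nonnegativity and at most $M$ equations, so each vertex has at most $M$ keys in its support. The uniform distribution belongs to the polytope and is a convex combination of vertices. There is therefore a random vertex $w$ with $\mathbb Ew_s=A^{-D}$ for every $s$. Let $\mathcal D_w=\sum_sw_sP_s^{\otimes n}$.

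**One query reveals little.** Obtain $\mathcal H_s$ from $P_s^{\otimes n}$ by replacing all cube labels with fair coins. Let $\mathcal N=A^{-D}\sum_s\mathcal H_s$, and put $\beta=A^{-D/8}$. Fix a query $\Psi:\mathcal Z^n\to[-1,1]$.

Under $\mathcal H_s$, the probability of a prompt with at most $d$ hints is a polynomial in $s$ of degree at most $d$. Thus $\sum_sw_s\mathcal H_s$ and $\mathcal N$ agree on all such prompts. In case (b), these are all prompts.

In case (a), $n\le(\log_2A)^2/4\le\sqrt A$, because $A\ge256$. The probability of more than $d$ hints is then at most $(n/A)^{D+1}\le\beta$. In both cases,
$$\Big|\sum_sw_s\mathcal H_s\Psi-\mathcal N\Psi\Big|\le2\beta.\tag{5}$$

Let $\mathcal U$ be the law of a prompt in which all labels are fair coins. Write $G_s=d\mathcal H_s/d\mathcal U$, which depends only on the hints. Define
$$\Lambda_s=\prod_{\text{cube examples}}\big(1+y_t\chi_s(x_t)\big).$$
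Then $dP_s^{\otimes n}/d\mathcal U=G_s\Lambda_s\le2^n$.

Condition on the positions and contents of the hints. Under $\mathcal U$, we have $\mathbb E\Lambda_s=1$. For $s\ne s'$, orthogonality of parities gives $\mathbb E\Lambda_s\Lambda_{s'}=1$. The functions $G_s(\Lambda_s-1)$ are therefore orthogonal in $L^2(\mathcal U)$. Their squared norms are at most $\mathbb E_{\mathcal U}(G_s\Lambda_s)^2\le2^n$.

Put $e_s=P_s^{\otimes n}\Psi-\mathcal H_s\Psi=\langle\Psi,G_s(\Lambda_s-1)\rangle_{\mathcal U}$. Bessel's inequality gives $\sum_se_s^2\le2^n$. In both cases $2^n\le A^{D/2}$, so
$$\mathbb E_w\sum_sw_s|e_s|=A^{-D}\sum_s|e_s|\le(2^nA^{-D})^{1/2}\le\beta^2.$$
Markov's inequality and (5) now give
$$\Pr_w\big(|\mathcal D_w\Psi-\mathcal N\Psi|>3\beta\big)\le\beta.\tag{6}$$

**The algorithm fails.** Fix its coins and answer every query by its expectation under $\mathcal N$. The resulting queries and predictor do not depend on $w$. Let $h(S_{n-1},x_n)\in[-1,1]$ be the predictor's mean output, and add the query $\Psi=y_nh(S_{n-1},x_n)$. Cube labels are independent coins under $\mathcal N$, so $\mathcal N\Psi\le1/A$.

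There are at most $1/(4\beta)+1\le1/(2\beta)$ queries in total. By (6), all their answers are valid for $\mathcal D_w$ with probability at least $1/2$. On this event, the accuracy $(1+\mathcal D_w\Psi)/2$ is at most (2).

Let the oracle answer according to $\mathcal N$ whenever that is valid, and exactly otherwise. Averaging over the coins yields a fixed $w$ with the claimed failure probability.

**The Bayes predictor succeeds.** In case (a), choose any key in the support of $w$ that fits all cube examples. A wrong key survives one example with probability $(1+1/A)/2\le5/8$. The error of this rule is at most
$$1/A+M(5/8)^{n-1}\le2/M.$$

In case (b), predict with the heaviest key on the cube, and toss a coin on hints. By orthogonality, the accuracy is at least $1/2+(1-1/A)/(2M)\ge1/2+3/(8M)$. Since $D\ge16$ and $A\ge4M$, the bound (2) is at most $1/2+1/(4M)$.

The Bayes predictor is at least as accurate as these rules. $\square$

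### B.5 Proofs of Propositions 1–3

Let $\mathcal T$ be the test law of $(S_k,x)$, and let $\mathcal Q$ be its law under task $i$. The corresponding marginal of $\mathcal D$ dominates $w_i\mathcal Q$. Cauchy–Schwarz and (4) give
$$\mathbb E_{\mathcal T}\Delta_k\le\sqrt{\frac{\Gamma\varepsilon}{2w_i}},\qquad\text{where }\Gamma=\mathbb E_{\mathcal Q}\left(\frac{d\mathcal T}{d\mathcal Q}\right)^2.$$
Any upper bound on the density ratio also bounds $\Gamma$.

- In Proposition 1, $\Gamma=1$.
- In Proposition 2, each of the $k+1$ draws has density ratio at most $1/\pi_0$.
- In the first case of Proposition 3, every label sequence has conditional probability at least $\gamma^{-k}$ under $\mathcal Q$, given the inputs. Thus $\Gamma\le\gamma^k$.
- In the second case, the density ratio of the two Gaussians has second moment $\gamma$. Convexity and independence give $\Gamma\le\gamma^k$.

For the last claim of Proposition 1, task $i$ is heavy. Section B.3 provides a hypothesis with $\mathrm{KL}(P_i\|\hat P_j)\le\alpha$ and weight $\lambda_j\ge\varepsilon/(8K)$. For every $k$,
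$$\mathrm{KL}\Big(P_i^{\otimes k}\,\Big\|\,\sum_l\lambda_l\hat P_l^{\otimes k}\Big)\le k\alpha+\log(1/\lambda_j).$$
By the chain rule, the left side is at least the sum of the first $k$ excess cross-entropies. $\square$

### B.6 Proofs of Propositions 4 and 5

**Proposition 4.** For each class, query its indicator. Also query the indicator times $x_j/H$ and times $x_jx_l/H$, with values clipped to $[-1,1]$. Use tolerance $H^{-2}$.

Fourth moments of the coordinates are at most $\mathrm{poly}(R)$. Clipping and query errors together therefore change each unscaled moment by at most $\mathrm{poly}(R)/H$. The class probabilities are at least $1/R$, so all parameters are recovered within $\mathrm{poly}(R)/H$ entrywise.

For a sufficiently large $H=\mathrm{poly}(m,R,1/\alpha)$, the estimated covariances are at least $I/(2R)$ and the estimated class probabilities are at least $1/(2R)$. The formulas for Gaussian and Bernoulli divergences then give total divergence at most $\mathrm{poly}(m,R)/H\le\alpha$.

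The default has a fair label and an independent input from $N(0,I)$. Its divergence from any task is at most $\mathrm{poly}(m,R)$. The learner returns the default if the answers give invalid parameters. $\square$

**Proposition 5.** We use the noise correction of Kearns (1998). Write a query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$. Its noiseless expectation is
$$P\phi_0+\frac{P(y\phi_1)}{1-2\eta}.$$
Let $\tau_0$ be the tolerance of the noiseless learner at error $\beta/2$, where $\beta\le1/16$. Put $b=1-2\bar\eta$. Try every value of $1-2\eta$ on a grid in $[b,1]$ of spacing $b\tau_0/4$, using queries of tolerance $b\tau_0/4$. One run receives valid answers, and it succeeds with probability at least $2/3$.

A classifier $\hat g$ has noisy error $\eta'=\eta+(1-2\eta)\Pr(\hat g\ne g)$. Estimate this within $b\beta/4$ for each output and keep the best. On the success event, the selected classifier satisfies $\Pr(\hat g\ne g)\le\beta$.

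Output $\hat g$ with flip probability $\hat\eta$ equal to its estimated noisy error plus $2\beta$, clipped to $[0,1]$. Then $\beta\le\hat\eta-\eta'\le3\beta$ and $\hat\eta\le3/4$. With $h_2$ the binary entropy, the divergence from the task is
$$h_2(\eta')-h_2(\eta)+\mathrm{KL}\big(\mathrm{Ber}(\eta')\|\mathrm{Ber}(\hat\eta)\big)\le h_2(\beta)+\frac{(\hat\eta-\eta')^2}{\hat\eta(1-\hat\eta)}\le h_2(\beta)+36\beta.$$
This is at most $\alpha$ for some $\beta$ polynomial in $\alpha$. $\square$

### B.7 Proof of Theorem 3

Put $s=\sqrt{2\log(80/w)/n}$. Then $(2J+1)s\le\tau$, and every query satisfies
$$\mathcal R(|\bar\phi-P\phi|>s)\le w/40.\tag{7}$$

**One trial.** Run the learner while maintaining a set $F$ of prompts, initially all prompts. To answer a query $\phi$, repeat the following step.

Draw fresh prompts, and let $\widetilde{\mathcal D}$ be their empirical law. Let $c$ be an empirical median of $\bar\phi$ on $F$. For $\sigma\in\{-1,+1\}$, define
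$$E_j^\sigma=F\cap\{\sigma(\bar\phi-c)>2sj\}.$$
If $\widetilde{\mathcal D}(E_J^\sigma)<w/8$ for both signs, answer $c$.

Otherwise, fix a sign for which this fails, and put $\zeta_j=\widetilde{\mathcal D}(E_j^\sigma)/\widetilde{\mathcal D}(F)$. We have $\zeta_0\le1/2$ and $\zeta_J\ge w/8\ge2^{-2^J}$. Hence some $j<J$ satisfies $\zeta_{j+1}\ge\zeta_j^2$. We then *split*, replacing $F$ by
$$F'=\begin{cases}E_j^\sigma&\text{with probability }\zeta_j^2,\\ F\setminus E_{j+1}^\sigma&\text{otherwise.}\end{cases}$$
Either choice has probability at least $\big(\widetilde{\mathcal D}(F')/\widetilde{\mathcal D}(F)\big)^2$. For the second choice, this follows from $1-\zeta_j^2\ge(1-\zeta_{j+1})^2$.

Abort the trial if $F$ has no sampled prompts or if more than $10/w$ splits are needed.

**Estimation error.** Apply the Dvoretzky–Kiefer–Wolfowitz inequality at each step. With $O(w^{-4}\log(q/w))$ prompts per step, the following holds throughout a trial with probability at least $5/6$: the empirical and true masses of every set $F\cap\{\bar\phi\in I\}$, for $I$ an interval, differ by at most $w^2/200$.

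Each split removes empirical mass at least $w/8$. On this event, it removes true mass at least $w/10$, so there are at most $10/w$ splits.

**An informed trial.** Consider a modified trial that chooses $E_j^\sigma$ when $\sigma(P\phi-c)>(2j+1)s$, and chooses the other set otherwise. By (7), each split removes $\mathcal R$-mass at most $w/40$. When the estimates are accurate, we therefore always have
$$\mathcal R(F)\ge3/4\qquad\text{and}\qquad\mathcal D(F)\ge3w/4.$$

If $|P\phi-c|>(2J+1)s$, then (7) gives $\mathcal D(E_J^\sigma)\ge w(3/4-w/40)\ge w/2$ for one sign. In that case the trial does not answer $c$. Every answer it gives is thus valid. With probability at least $2/3-1/6=1/2$, the informed trial has accurate estimates and outputs an accurate hypothesis.

**Comparison with the actual trial.** Consider any such successful trajectory. At each split, the actual trial makes the informed choice with probability at least
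$$\left(\frac{\mathcal D(F')}{\mathcal D(F)}\right)^2\left(\frac{1-w/150}{1+w/150}\right)^2\ge\left(\frac{\mathcal D(F')}{\mathcal D(F)}\right)^2\left(1-\frac{4w}{150}\right).$$
The ratios telescope. Over at most $10/w$ splits, the product is at least $(3w/4)^2(1-40/150)\ge w^2/3$.

One actual trial therefore succeeds with probability at least $w^2/6$. Running $\lceil6w^{-2}\log(1/\delta)\rceil$ independent trials proves the theorem. $\square$
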